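# Simulated Annealing Is Asymptotically Optimal for the Random Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing problems with time windows are usually attacked by local search, whereas the heuristics known to be asymptotically optimal are of a quite different kind. We show that simulated annealing is itself asymptotically optimal. The algorithm applies the Metropolis rule with geometric cooling to a fleet of $2n$ vehicles, and it needs no move other than relocating a random customer to a random position. Let the $n$ customers be independent and identically distributed in a bounded region, with any joint law of location, load, service time and window. Then, from any initial solution and with any number of iterations growing faster than $n\log^2 n$, the best solution visited is almost surely within $o(n)$ of the optimum. If the parameters have a bounded density given the location, $n^{1+\delta}$ iterations give an error of $O(n\log\log n/\log n)$. For annealing by relocations alone, this rate is best possible up to the factor $\log\log n$ among monotone schedules of polynomial length. The upper bounds follow from a guarantee for every instance of any partitioning problem with hereditary constraints and bounded monotone costs.

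## 1 Introduction

An instance of the Vehicle Routing Problem with Time Windows (VRPTW) consists of a depot and a set of customers. Each customer has a location, a load, a service time and an interval in which the service has to take place. We must divide the customers among vehicles of equal capacity and order the visits so that all intervals are respected and the total distance is least.

Bramel and Simchi-Levi (1996) determined the asymptotic optimal value for random customers and asked for a practical method that attains it. Their Location Based Heuristic does so, but it is not a polynomial-time algorithm. Federgruen and van Ryzin (1997a,b) obtained polynomial-time asymptotically optimal heuristics for a broad class of problems by aggregating customers into types and solving a mathematical program. Bramel and Simchi-Levi (1997) showed that the relative gap of the set covering relaxation tends to zero.

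Much of computational practice has taken another course. It starts from some solution and changes it a little at a time. Two standard methods are simulated annealing (Kirkpatrick, Gelatt and Vecchi (1983)) and large neighborhood search (Shaw (1998)). For applications of annealing to routing, see Osman (1993), Chiang and Russell (1996), and Bent and Van Hentenryck (2004).

Little theory supports these methods. The convergence theorem of Hajek (1988) gives no polynomial bound on the running time. Polynomial bounds are known for near-maximum matchings (Sasaki and Hajek (1988), Jerrum and Sinclair (1989)), which correspond to routes with two customers, and for planted bisections (Jerrum and Sorkin (1998)). For cliques the method can fail even on random inputs (Jerrum (1992)). We know of no earlier proof that annealing is asymptotically optimal in polynomial time for the VRPTW, or even for bin packing.

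We give such a proof, with a nearly linear number of iterations. It does not show that the Markov chain mixes. It shows that the frequency with which a customer travels alone determines a *price* for that customer, and that these prices act as an approximate dual solution of the set partitioning linear program.

The closest precedent is the work of Stolyar and Zhong (2015) on a service system with finitely many customer types. They show that random placement leads, in a fluid limit, to a product-form equilibrium that nearly solves a packing linear program. Our argument has no types and no fluid limit, and it applies to individual instances. It borrows three tools:

- the analysis of slowly mixing chains through locally stationary distributions (Liu et al. (2024));
- the comparison of a trajectory with its reversal (Crooks (1998));
- the removal of correlations by conditioning (Montanari (2008), Raghavendra and Tan (2012)).

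The results are asymptotic and the constants are large. They concern symmetric proposals, so annealing with greedy repair operators is not covered. The next section specifies the algorithm and states the results.

## 2 The Model

Let $N=\{1,\dots,n\}$ be the set of customers. The depot is at the origin. Customer $i$ is at $y_i\in\mathbb R^2$, with $d_i=\|y_i\|\le d_{\max}$, and we write $d_{ij}=\|y_i-y_j\|$. The parameters $(w_i,e_i,s_i,l_i)\in[0,1]^4$ satisfy $e_i+s_i\le l_i$. The load is $w_i$, and a service of duration $s_i$ must be performed within $[e_i,l_i]$.

Vehicles have unit capacity and unit speed. They may wait, they may leave and re-enter the depot at any time, and their number is not limited. Let $Z_n^*$ be the optimal total distance. All logarithms are natural.

If the customers are independent and identically distributed, subadditivity (Kingman (1976)) gives a constant $\zeta$ with
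$$\lim_{n\to\infty} Z_n^*/n=\lim_{n\to\infty}E(Z_n^*)/n=\zeta\qquad\text{(a.s.)}.$$
When the parameters have a continuous density and are independent of the location, Bramel and Simchi-Levi (1996) prove that $\zeta=2\gamma E(d)$. Here $E(d)$ is the mean distance to the depot and $\gamma$ is the asymptotic number of machines per job in an associated scheduling problem.

A *route* is a sequence of distinct customers. All travel between customers takes place during $[0,1]$, so a feasible route has length at most $B=2d_{\max}+1$. Its *cost* $c(R)$ is its length divided by $B$.

A *solution* $x$ gives a feasible route, possibly empty, to each of $2n$ numbered vehicles, so that every customer appears once. Its cost $c(x)$ is the sum of its route costs. Idle vehicles cost nothing. They ensure that a constant fraction of the moves below propose a new route.

A *random relocation* removes a uniformly chosen customer and reinserts it in one of $3n-1$ positions, chosen uniformly: first on one of the $2n$ vehicles, or directly after one of the other customers. Given inverse temperatures $\lambda_0,\lambda_1,\dots$, fixed in advance, iteration $t$ of the algorithm is as follows.

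1. Apply a random relocation to the current solution $x$, obtaining $x'$.
2. If $x'$ is feasible, move to it with probability $\min\{1,e^{-\lambda_t(c(x')-c(x))}\}$. Otherwise stay at $x$.

Except in Theorem 2.2(ii), we also allow Step 1 to use some other fixed symmetric proposal, with a fixed probability of at most $1/2$. Examples are exchanging two random customers, or exchanging the route tails that follow them.

*Geometric cooling with $T$ iterations* means $\lambda_t=n^{t/T}$ for $0\le t<T$. Let $Z_n^{\rm SA}$ be the total distance of the best solution visited. Unless stated otherwise, the initial solution is arbitrary and may depend on the instance. Our main result is the following.

**Theorem 2.1** *Let the vectors $(y_i,w_i,e_i,s_i,l_i)$ be independent and identically distributed, with any law satisfying the bounds above. Use geometric cooling with $T_n$ iterations, where $T_n/(n\log^2n)\to\infty$. Then*
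$$\lim_{n\to\infty}\frac1nZ_n^{\rm SA}=\lim_{n\to\infty}\frac1nZ_n^*=\zeta\qquad\text{(a.s.)}.$$

The second result determines the rate up to a factor of $\log\log n$. The hypothesis of part (i) holds in the model of Bramel and Simchi-Levi.

**Theorem 2.2**

*(i) In Theorem 2.1, suppose also that the conditional density of the parameters given the location is at most $\kappa$, and that $T_n\ge n^{1+\delta}$ with $\delta>0$. There is a constant $C=C(\kappa,\delta,d_{\max})$ such that almost surely, for all large $n$,*
$$Z_n^{\rm SA}\le Z_n^*+Cn\,\frac{\log\log n}{\log n}.$$

*(ii) There is a law with locations uniform on a square, and with parameters that are independent of the locations and have a smooth density, for which the following holds. Fix $p\ge1$ and let $n$ be even. Start with every customer alone, use only relocations, and follow any nondecreasing schedule of at most $n^p$ iterations. Then, with probability tending to one,*
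$$Z_n^{\rm SA}\ge Z_n^*+c_p\,\frac n{\log n},$$
*where $c_p>0$ depends only on $p$.*

Both upper bounds come from a statement that involves neither geometry nor random data. A *hereditary system* on $N$ is a family of feasible routes, with costs $c(R)\in[0,1]$, such that:

- the empty route is feasible and has cost zero;
- every route with one customer is feasible;
- deleting a customer from a feasible route preserves feasibility and does not increase the cost.

The VRPTW is such a system. So are the associated machine scheduling problem, bin packing and vector packing, with cost 1 for every nonempty route. The algorithm makes sense in any hereditary system.

A *fractional solution* assigns weights $f_R\ge0$ to the nonempty feasible routes so that $\sum_{R\ni i}f_R=1$ for each $i$. We call it *$m$-spread* if
$$\sum_{R\supseteq S}f_R\le (m/n)^{|S|-1}\qquad\text{for every nonempty }S\subseteq N. \tag{1}$$
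The term is adapted from Frankston et al. (2021). Kahn (1996) uses a related condition on pairs to round fractional matchings. Let $L_m$ be the least value of $\sum_R f_Rc(R)$ over all $m$-spread fractional solutions.

**Theorem 2.3** *Consider any hereditary system on $n$ customers. Let $m\ge3$ and $10\le\beta\le\frac1{12}\log n$. Suppose that, during at least $e^{13\beta}n\log n$ consecutive iterations, $\lambda_t$ is nondecreasing and lies in $[\beta/2,\beta]$. Then, with probability at least $1-e^{-n}$, the algorithm visits a solution of cost at most*
$$L_m+\frac{4\log m+9}{\beta}\,n .$$

Section 3 proves Theorem 2.3 and deduces Theorem 2.1. Section 4 treats the rate of convergence and gives a worst-case bound for bin packing. Section 5 gives a companion result for large neighborhood search.

## 3 Proof of Theorems 2.3 and 2.1

Let $\Omega$ be the set of solutions. Inserting the customers one by one shows that $|\Omega|\le(3n)^n$. Also, $0\le c(x)\le n$ on $\Omega$.

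Let $G(x,x')$ be the probability of proposing $x'$ at $x$. It is symmetric, and it is at least $1/(6n^2)$ when $x$ and $x'$ differ by a relocation. The transition matrix $Q_\lambda$ at inverse temperature $\lambda$ satisfies
$$Q_\lambda(x,x')=Q_\lambda(x',x)\,e^{\lambda(c(x)-c(x'))}. \tag{2}$$
For a probability law $P$ on $\Omega$, define its *imbalance* by
$$J_\lambda(P)=\sum_{x,x'}\big|P(x)Q_\lambda(x,x')-P(x')Q_\lambda(x',x)\big| .$$

The proof has three steps. We first show that the law of the solution at a random iteration has small imbalance. We then show that small imbalance forces an approximate product form on the probabilities of routes. Finally we use the product form to bound the cost.

**Lemma 3.1** *Run $T$ iterations from a fixed solution $x_0$, with $1\le\lambda_0\le\dots\le\lambda_{T-1}$ all in $[\lambda-\theta,\lambda]$. Let $\mathcal E$ be a set of trajectories $(x_0,\dots,x_T)$ of probability at least $e^{-n}$. Let $P_t$ be the law of $x_t$ given $\mathcal E$, and let $P=\frac1T\sum_{t<T}P_t$. Then*
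$$J_\lambda(P)\le2\sqrt{2H/T}+4\theta+2/T,\qquad\text{where } H=n(1+\lambda+\log 3n).$$

**Proof.** Write $Q_t=Q_{\lambda_t}$, and let $D(\cdot\|\cdot)$ denote relative entropy. Let $\mathbb P$ be the law of the trajectory and $\mathbb P'$ its law given $\mathcal E$. Then $\mathbb P'\le e^n\mathbb P$ pointwise.

Define a third law $\mathbb Q$ by choosing $x_T$ uniformly in $\Omega$ and then drawing $x_t$ from $Q_t(x_{t+1},\cdot)$ for $t=T-1,\dots,0$. Summation by parts gives
$$\sum_{t<T}\lambda_t\big(c(x_t)-c(x_{t+1})\big)\le\lambda_0c(x_0)+\sum_{0<t<T}(\lambda_t-\lambda_{t-1})c(x_t)\le\lambda n .$$
By (2), $\mathbb P\le e^{\lambda n}|\Omega|\,\mathbb Q$. Hence both $D(\mathbb P'\|\mathbb P)$ and $D(\mathbb P'\|\mathbb Q)$ are at most $H$.

Let $F_t$ be the law of $(x_t,x_{t+1})$ under $\mathbb P'$, and put
$$F_t^+(x,x')=P_t(x)Q_t(x,x'),\qquad F_t^-(x,x')=P_{t+1}(x')Q_t(x',x).$$
Apply the chain rule for relative entropy forward in time for $\mathbb P$ and backward in time for $\mathbb Q$. Together with convexity, it yields
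$$\sum_{t<T}D(F_t\|F_t^+)\le H,\qquad\sum_{t<T}D(F_t\|F_t^-)\le H .$$
By Pinsker's inequality and concavity of the square root,
$$\frac1T\sum_{t<T}\|F_t^+-F_t^-\|_1\le2\sqrt{2H/T}.$$

For $u\ge0$ we have $|e^{-\lambda_tu}-e^{-\lambda u}|\le\theta ue^{-u}\le\theta$. So corresponding rows of $Q_t$ and $Q_\lambda$ differ by at most $2\theta$ in $\ell_1$ norm. Replacing $Q_t$ by $Q_\lambda$ in $F_t^+$ and $F_t^-$ therefore adds at most $4\theta$. The lemma follows by averaging over $t$, since $\frac1T\sum_{t<T}P_{t+1}$ is within $2/T$ of $P$. ∎

Fix $\lambda\ge1$. Given a law on $\Omega$ and a nonempty feasible route $R$, let $X(R)$ be the probability that some vehicle has exactly the route $R$. Put
$$U(R)=n^{|R|-1}X(R)\,e^{\lambda c(R)} .$$
We write $i$ for the route consisting of customer $i$ alone, and $\rho i$ for the route $\rho$ followed by $i$.

For each feasible $R=\rho i$ with $\rho$ nonempty, let $\varepsilon(R)$ be the least nonnegative number such that
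$$\tfrac12U(\rho)U(i)-\varepsilon(R)\le U(R)\le U(\rho)U(i)+\varepsilon(R). \tag{3}$$
The *defect* of the law is $\eta=\sum_Rn^{-|R|}\varepsilon(R)$.

**Lemma 3.2** *For every law $P$ there is a partition of $\Omega$ into sets $A$ such that the conditional laws $P_A=P(\cdot\mid A)$ satisfy*
$$\sum_AP(A)\,\eta(P_A)\le6e^{2\lambda}\big(J_\lambda(P)+n^{-1/3}\big).$$

**Proof.** We first choose the partition. Let $\sigma_i$ indicate that customer $i$ is alone, and let $Y_j$ be the route containing $j$. Put $r_0=\lceil n^{2/3}\rceil$. For any $i,j_1,\dots,j_{r_0}$, the chain rule for mutual information gives
$$\sum_{r=0}^{r_0-1}I(\sigma_i;Y_{j_{r+1}}\mid Y_{j_1},\dots,Y_{j_r})\le\log2 .$$
Average this over all choices of the indices. We find $r\le n^{2/3}$ and customers $j_1,\dots,j_r$, which we call *marked*, such that
$$\frac1{n^2}\sum_{i,j}I(\sigma_i;Y_j\mid Y_{j_1},\dots,Y_{j_r})\le n^{-2/3}\log 2.$$

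Partition $\Omega$ according to the routes of the marked customers, ignoring parts of probability zero. Let $X_A$ denote route probabilities under $P_A$. Let $X_A(\rho,i)$ be the probability under $P_A$ that $\rho$ is a route and $i$ is alone.

The sum $\sum_{\rho\ni j}|X_A(\rho,i)-X_A(\rho)X_A(i)|$ is the total variation distance between the joint law of $(\sigma_i,Y_j)$ under $P_A$ and the product of its marginals. Every nonempty $\rho$ contains some $j$. Thus Pinsker's inequality and concavity give
$$\sum_AP(A)\sum_{\rho,i}\big|X_A(\rho,i)-X_A(\rho)X_A(i)\big|\le n^{5/3}. \tag{4}$$

We next use the imbalance. For a feasible $R=\rho i$ with $\rho$ nonempty, call $(x,x')$ an *$R$-pair* if $x$ contains the routes $\rho$ and $i$, and $x'$ results from moving $i$ to the end of $\rho$. The pair determines $R$. Put $a=c(\rho)+c(i)$ and $b=c(R)$, both of which are at most 2. Then
$$P(x)Q_\lambda(x,x')-P(x')Q_\lambda(x',x)=G(x,x')\,e^{-\lambda\max\{a,b\}}\big(P(x)e^{\lambda a}-P(x')e^{\lambda b}\big).$$
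Summing over all $R$ and all $R$-pairs, we obtain
$$\sum\big|P(x)e^{\lambda a}-P(x')e^{\lambda b}\big|\le6n^2e^{2\lambda}J_\lambda(P). \tag{5}$$

Define
$$W_A(R)=\sum_{R\text{-pairs}}\big|P_A(x)e^{\lambda a}-P_A(x')e^{\lambda b}\big| ,$$
and consider the contribution of one pair to $\sum_AP(A)W_A(R)$. If $x$ and $x'$ lie in the same part, it equals the pair's term in (5). Otherwise it is $P(x)e^{\lambda a}+P(x')e^{\lambda b}$, which exceeds that term by at most $2e^{2\lambda}P(x)$. In the second case $R$ contains a marked customer, and a given $x$ is the first member of at most $2rn$ such pairs. Therefore
$$\sum_AP(A)\sum_RW_A(R)\le e^{2\lambda}\big(6n^2J_\lambda(P)+4n^{5/3}\big). \tag{6}$$

A solution $x$ containing the routes $\rho$ and $i$ is the first member of exactly one $R$-pair. A solution $x'$ containing $R$ is the second member of one $R$-pair for each of its idle vehicles, and it has between $n$ and $2n$ of these. Hence, for some $v\in[n,2n]$ depending on $A$ and $R$,
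$$\big|X_A(\rho,i)e^{\lambda a}-vX_A(R)e^{\lambda b}\big|\le W_A(R).$$
Replace $X_A(\rho,i)$ by $X_A(\rho)X_A(i)$ and multiply by $n^{|R|-2}$. With $U$ computed under $P_A$, this gives
$$\Big|U(\rho)U(i)-\frac vnU(R)\Big|\le n^{|R|-2}\Big(W_A(R)+e^{2\lambda}\big|X_A(\rho,i)-X_A(\rho)X_A(i)\big|\Big).$$
Since $1\le v/n\le2$, the right side is an upper bound on $\varepsilon(R)$. The lemma now follows from (4) and (6). ∎

The next lemma converts the product form into a bound on the cost.

**Lemma 3.3** *If $m\ge3$, then under any law with defect $\eta$,*
$$E\,c(x)\le L_m+n\Big(\frac{2\log m+4}{\lambda}+3\lambda e^\lambda\eta\Big).$$

**Proof.** Define the price of customer $i$ by
$$\pi_i=\log\max\{1,U(i)/2\}\in[0,\lambda],$$
and write $\pi(R)=\sum_{i\in R}\pi_i$. Let $\bar\varepsilon(R)$ be the sum of $\varepsilon$ over the prefixes of $R$ that have at least two customers, including $R$ itself.

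We have $U(i)\le2e^{\pi_i}$, with equality if $\pi_i>0$. Since also $e^{\pi_i}\ge1$, induction on $|R|$ in (3) gives
$$U(R)\le2^{|R|}e^{\pi(R)}\big(1+\bar\varepsilon(R)\big), \tag{7}$$
$$U(R)\ge e^{\pi(R)}\big(2-\bar\varepsilon(R)\big)\qquad\text{if }\pi_i>0\text{ for all }i\in R. \tag{8}$$

We first show that the prices nearly pay for the solution. A route with $j$ customers is a prefix of at most $n^{k-j}$ routes with $k$ customers. Hence $\sum_{|R|=k}\bar\varepsilon(R)\le n^k\eta$, and (7) implies
$$\sum_{|R|=k}X(R)\,e^{\lambda c(R)-\pi(R)}\le2^kn(1+\eta).$$
Apply the inequality $z\le k\log4+4^{-k}e^z$ with $z=\lambda c(R)-\pi(R)$ and $k=|R|$. Multiply by $X(R)$ and sum over $R$. Because $\sum_{R\ni i}X(R)=1$ for each $i$, we get
$$\lambda\,E\,c(x)-\sum_i\pi_i\le n\log4+n(1+\eta)\le n(3+\eta). \tag{9}$$

We now bound the sum of the prices. Take an $m$-spread fractional solution of cost $L_m$, and let $K=\lceil\lambda/\log m\rceil$. Delete the customers of price zero from each route. Cut what remains into consecutive pieces of $K$ customers, the last possibly shorter, and give each piece the weight of its route. Let $f_R$ be the resulting total weight of $R$.

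These weights still satisfy (1), and they cover each customer of positive price exactly once. The first piece of a route costs no more than the route. A route with $k$ customers has at most $k/K$ further pieces, each of cost at most 1. Thus
$$\sum_Rf_Rc(R)\le L_m+n/K,\qquad\sum_Rf_R\pi(R)=\sum_i\pi_i,\qquad\sum_Rf_R|R|\le n .$$

Call a piece $R$ *bad* if $\bar\varepsilon(R)>1$. Applying (1) to the customers of each prefix, we obtain
$$\sum_{R\text{ bad}}f_R\le\sum_Rf_R\,\bar\varepsilon(R)\le\sum_{2\le|\rho|\le K}\varepsilon(\rho)\,(m/n)^{|\rho|-1}\le nm^{K-1}\eta .$$
Every bad piece has $\pi(R)\le K\lambda$.

If $R$ is not bad, (8) gives $U(R)\ge e^{\pi(R)}$. Using $\log u\le u$, we find
$$\pi(R)-\lambda c(R)\le\log\big(n^{|R|-1}X(R)\big)\le|R|\log m+(n/m)^{|R|-1}X(R).$$
Multiply by $f_R$ and sum over the pieces that are not bad. Since $f_R\le(m/n)^{|R|-1}$ and $\sum_RX(R)\le n$, the result is at most $n\log m+n$. Consequently,
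$$\sum_i\pi_i\le\lambda L_m+\lambda n/K+n(\log m+1)+\lambda Km^{K-1}n\eta . \tag{10}$$

Finally, $\lambda/K\le\log m$, $m^{K-1}\le e^\lambda$ and $K\le2\lambda$. Adding (9) and (10) and dividing by $\lambda$ proves the lemma. ∎

**Proof of Theorem 2.3.** Let $\theta=e^{-4\beta}$, and divide $[\beta/2,\beta]$ into at most $\beta e^{4\beta}$ intervals of length at most $\theta$. The schedule stays in one of them for
$$T\ge\beta^{-1}e^{9\beta}n\log n\ge2e^{8\beta}n\log n$$
consecutive iterations. Let $\lambda$ be the upper end of that interval, and condition on the solution at the start of these iterations.

Let $\mathcal E$ be the event that every solution visited during them costs more than the claimed bound. Suppose that $\mathcal E$ has probability at least $e^{-n}$, and let $P$ be the law in Lemma 3.1. Since $H\le2n\log n$, that lemma gives $J_\lambda(P)\le8e^{-4\beta}$. We also have $n^{-1/3}\le e^{-4\beta}$.

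Apply Lemma 3.3 to each law $P_A$ of Lemma 3.2 and average. This yields
$$E_P\,c(x)\le L_m+n\Big(\frac{4\log m+8}\beta+162\,\beta e^{-\beta}\Big)\le L_m+\frac{4\log m+9}\beta\,n,$$
because $162\beta^2\le e^\beta$ for $\beta\ge10$. But every solution in the support of $P$ costs more than this, a contradiction. ∎

To deduce Theorem 2.1 we need a good spread solution, and subsampling supplies one. For an integer $m\le n$, let $S$ be a uniformly random $m$-element subset of $N$. Let $z_m$ be the expected optimal cost of serving $S$, divided by $m$. The expectation is over $S$ only.

**Lemma 3.4** *In every hereditary system, $L_m\le nz_m$.*

**Proof.** Fix an optimal solution for each $S$. Let $f_R$ be $n/m$ times the probability that it uses $R$. This is a fractional solution of cost $nz_m$. A given set of $k$ customers lies in $S$ with probability at most $(m/n)^k$, which implies (1). ∎

**Proof of Theorem 2.1.** Put
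$$\beta_n=\min\Big\{\frac1{12}\log n,\ \frac1{13}\log\frac{T_n}{2n\log^2n}\Big\}, \tag{11}$$
so that $\beta_n\to\infty$. For large $n$, the number of iterations that geometric cooling spends in $[\beta_n/2,\beta_n]$ is at least
$$\frac{T_n\log2}{\log n}-1\ge\frac{T_n}{2\log n}\ge e^{13\beta_n}n\log n .$$
Thus Theorem 2.3 applies.

Fix $m\ge3$. As a function of the customers, $z_m$ is a bounded $U$-statistic. By the inequality of Hoeffding (1963), it converges almost surely to $E(Z_m^*)/(Bm)$. Theorem 2.3, Lemma 3.4 and the Borel–Cantelli lemma now give
$$\limsup_{n\to\infty}Z_n^{\rm SA}/n\le E(Z_m^*)/m\qquad\text{(a.s.)}.$$
Let $m\to\infty$ and recall that $Z_n^{\rm SA}\ge Z_n^*$. ∎

This proof uses nothing specific to the VRPTW. It applies to independent and identically distributed customers in any hereditary system in which the feasibility and cost of a route are fixed measurable functions of its customers. In particular, annealing applied to the scheduling problem of Bramel and Simchi-Levi finds a schedule with $\gamma n+o(n)$ machines.

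## 4 The Rate of Convergence

### 4.1 The Upper Bound

For a quantitative result, we construct spread solutions by permuting similar customers.

**Lemma 4.1** *Let $N$ be partitioned into classes. Let $x$ be a solution with at most $K$ customers per route, in which every member of a class of size less than $g$ is alone. Suppose that every permutation of customers within classes turns $x$ into a feasible solution of cost at most $Z$. Then $L_m\le Z$ for all $m\ge Kn/g$.*

**Proof.** Permute each class uniformly and independently, and let $f_R$ be the probability that $R$ is a route. This is a fractional solution of cost at most $Z$.

To verify (1), take $S$ with $|S|\ge2$. If $S$ meets a class of size less than $g$, it never lies in one route. Otherwise, reveal the position of one member of $S$, which fixes a route, and then reveal the positions of the others in turn.

Suppose all members revealed so far have landed in that route. Let the class of the next member have size $g'\ge g$. If this class has $K'$ positions in the route and $j$ of them are taken, the next member lands there with probability
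$$\frac{K'-j}{g'-j}\le \frac{K'}{g'}\le \frac Kg\le \frac mn .$$
Multiplying these bounds gives (1). ∎

**Proof of Theorem 2.2(i).** Let $\Delta=1/\lceil\log n\rceil$. Divide the six-dimensional space of customers into $O(\Delta^{-6})$ cubical cells of side $\Delta$. Let the *successor* of a cell be its translate by $\Delta$ in the coordinate $w$ and by $5\Delta$ in the coordinate $s$. This arranges the cells in chains.

Let $\mu$ be the law of the location. Over a given square $V$ of locations there are at most $6\Delta^{-3}$ chains, and each cell has probability at most $\kappa\Delta^4\mu(V)$. Call the largest number of customers in a cell of a chain the *width* of that chain. By Hoeffding's inequality, almost surely for all large $n$, every cell count is within $n^{2/3}$ of its mean. The widths then sum to at most
$$6\kappa\Delta n+O(\Delta^{-6}n^{2/3})=O(\Delta n).$$

List the customers of each chain in the order of their cells. If the width is $u$, let the customer of rank $j$ be the *substitute* for the customer of rank $j+u$. The latter lies in a strictly later cell. So if $i$ is the substitute for $h$, then
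$$w_i\le w_h,\qquad s_i+4\Delta\le s_h,\qquad|e_i-e_h|\le\Delta,\qquad|l_i-l_h|\le\Delta,\qquad d_{ih}\le2\Delta . \tag{12}$$

In an optimal solution, replace each customer by its substitute, or delete it if it has none. If the service of $h$ began at time $t$, begin that of its substitute $i$ at time $t+2\Delta$. By (12), this service lies in the window of $i$ and ends by time $t+s_h-2\Delta$.

The time between consecutive services thus grows by at least $4\Delta$, while the distance between them grows by at most $4\Delta$. Hence the routes remain feasible, and their total length grows by at most $4\Delta n$.

Serve the last $u$ customers of each chain alone. Do the same for all customers in cells with fewer than $\Delta^7n$ members, deleting them from their routes. Then cut the routes into pieces of at most $1/\Delta$ customers. These changes create $O(\Delta n)$ new routes, so the total distance is at most $Z_n^*+O(\Delta n)$.

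The inequalities (12) remain true if $i$ is replaced by any other customer of its cell. So Lemma 4.1 applies, with the cells as classes, and
$$B\,L_m\le Z_n^*+O(\Delta n)\qquad\text{for }m=\Delta^{-8}.$$
When $T_n\ge n^{1+\delta}$, the value $\beta_n$ in (11) is at least a constant times $\log n$. Since $\log m=O(\log\log n)$, Theorem 2.3 and the Borel–Cantelli lemma complete the proof. ∎

For bin packing, no randomness in the data is needed.

**Corollary 4.2** *Fix $\delta>0$ and let $n$ be large. For every list of $n$ items, geometric cooling with at least $n^{1+\delta}$ iterations visits a packing into $\mathrm{OPT}+O(n\log\log n/\log n)$ bins, with probability at least $1-e^{-n}$.*

**Proof.** We use the grouping of Fernandez de la Vega and Lueker (1981). With $\Delta$ as above, sort the items by increasing size and form consecutive classes of $\lceil\Delta n\rceil$ items. Pack the items of the last full class, and any remaining items, one per bin. Let every other class take the places of the next class in an optimal packing. Cut the bins into pieces of at most $1/\Delta$ items.

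Lemma 4.1 gives $L_m\le\mathrm{OPT}+O(\Delta n)$ for $m=\Delta^{-2}$. Now apply Theorem 2.3 with (11). ∎

### 4.2 The Lower Bound

The example below shows why the convergence is slow. While the temperature is high enough to open new routes, it is too high to resolve distances below about $1/\log n$. Once it is lower, relocations soon come to a halt.

**Proof of Theorem 2.2(ii).** Let the locations be uniform on $[1,\frac54]\times[0,\frac14]$. Let the parameters have a smooth density supported in
$$0.4<w<0.5,\qquad0<e<0.1,\qquad0<s<0.1,\qquad0.9<l<1 .$$
Any two customers can share a route, in either order, and no three can. The total distance of a solution is
$$\sum_{i\in N}d_i+\sum_{i\text{ alone}}d_i+\sum_{\text{pairs }\{i,j\}}d_{ij}. \tag{13}$$
There is a tour of length $O(\sqrt n)$ through the customers. Pairing them along it gives $Z_n^*\le\sum_id_i+O(\sqrt n)$.

Put $b=(p+1)\log n$, and divide the square into cells of side $\theta=1/(4\lceil b/4\rceil)\le1/b$. Let $r=\alpha\theta$, where $\alpha\in(0,1)$ is a small absolute constant. Call a pair $\{i,j\}$ *short* if $d_{ij}\le r$.

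With probability tending to one, each customer has at most $\nu=100r^2n$ others within distance $r$. We fix such locations. It suffices to show that, with probability tending to one, at most $n/2$ customers are in short pairs at any time. Indeed, (13) is then always at least $\sum_id_i+nr/4$.

For a given customer $j$ who is alone and a given $i\ne j$, an iteration proposes that $i$ join $j$ with probability $q=2/(n(3n-1))$.

*First phase: $\lambda_t\le Bb$.* Fix a cell $V$. Let $Y$ be the number of its customers that are in short pairs. Let $u$ be the number of customers who are alone and within distance $r$ of $V$. In one iteration $Y$ increases with probability at most $qu\nu$, and by at most 2.

On the other hand, $Y$ decreases if one of the $Y$ customers, say $i$, leaves its partner $h$ to join one of the $u$ customers, say $j$, with $d_{ij}>r$. There are at least $u(Y-\nu)$ such choices of $(i,j)$. The total distance changes by
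$$d_{ij}-d_{ih}+d_h-d_j\le2d_{ij}\le6\theta,$$
so the move is accepted with probability at least $e^{-6}$.

Let $Y^\circ=(1+6e^6)\nu$. When $Y\ge Y^\circ$, the probability of a decrease is at least $6qu\nu$, and so $2^Y$ does not increase in expectation. When $Y<Y^\circ$, one iteration increases $2^Y$ by at most $2^{Y^\circ+2}$. Initially $Y=0$. Therefore, after $t$ iterations of this phase,
$$\Pr\{Y\ge2Y^\circ\}\le(4t+1)\,2^{-Y^\circ}.$$
Since $Y^\circ$ is of order $n/\log^2n$, we may take a union bound over all cells and all $t\le n^p$. With probability tending to one, the number of customers in short pairs stays below
$$\frac{2Y^\circ}{16\theta^2}=\frac{25}2(1+6e^6)\alpha^2n,$$
which is at most $n/4$ for small $\alpha$.

*Second phase: $\lambda_t>Bb$.* Splitting a pair into two routes adds at least 1 to the distance, and so is accepted with probability at most $n^{-p-1}$. With probability at least $1-1/n$ no split occurs. We may therefore analyze the process with splits suppressed.

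The number $M$ of customers who are alone is then even and nonincreasing. If $M=0$, the pairs no longer change. If $M\ge2$, two of these customers merge with probability $qM(M-1)$ in each iteration, because a merge is always accepted. A short pair is created with probability at most $qM\nu$.

Hence the expected number of short pairs created while $M$ has a given value is at most $\nu/(M-1)$. Over the whole phase it is at most $\nu(1+\log n)=O(n/\log n)$. By Markov's inequality, with probability tending to one, fewer than $n/8$ short pairs are created. Together with the first phase, this proves the claim. ∎

## 5 Large Neighborhood Search

Subsampling also yields a guarantee for descent methods, provided the neighborhood grows. Call a solution *$k$-optimal* if no set of at most $k$ of its routes can be replaced by a cheaper set of routes serving the same customers.

**Theorem 5.1** *In any hereditary system, let $m\le n$ and $h$ be positive integers and let $k=mh$. Every $k$-optimal solution $x$ satisfies*
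$$c(x)/n\le z_m+2h^{-1/3}+k/n .$$
*Consequently, for customers as in Theorem 2.1 and any $k_n\to\infty$, the total distance of the worst $k_n$-optimal solution is almost surely $\zeta n+o(n)$.*

**Proof.** Let $K=h^{1/3}$. List the nonempty routes of $x$ with at most $K$ customers, and pad the list with empty routes to $n$ entries. The routes omitted cost at most $n/K$ in total.

Draw $k$ entries independently and uniformly, in $m$ batches of $h$. Each entry is drawn with probability at least $k/n-k^2/n^2$. So the expected cost of the distinct routes drawn is at least
$$k\Big(\frac{c(x)}n-\frac1K-\frac kn\Big). \tag{14}$$

We now reroute their customers. The number $L$ of customers in a batch, counted with multiplicity, has mean at most $h$ and variance at most $hK$. List these customers, add blanks if $L<h$, shuffle the list, and put its first $h$ entries in numbered seats. Serve the unseated customers alone. Their expected number is $E(L-h)^+\le\sqrt{hK}$ per batch.

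A given seat holds a given customer with probability at most $1/n$, and different batches are independent. Hence the occupants of the $m$ seats with a given number can be coupled to lie inside a uniformly random $m$-element subset of $N$. They can therefore be served at expected cost at most $mz_m$.

Doing this for each seat number and deleting repeated visits gives expected cost at most $kz_m+m\sqrt{hK}$. By $k$-optimality this is at least (14), which proves the inequality.

For the last assertion, fix $m$ and $h$. A $k_n$-optimal solution is $mh$-optimal for all large $n$, and $z_m\to E(Z_m^*)/(Bm)$ almost surely. Now let $m$ and $h$ tend to infinity. ∎
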